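\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\rea}{\mathbb{R}}

\title{A Short Convergence Proof for the Kreisselmeier-Based\\ Sensorless Observer of the IPMSM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yi, Ortega, Choi and Nam \cite{YI} designed a flux observer for the interior permanent magnet synchronous motor that converges globally and exponentially for every adaptation gain. Their theorem requires persistent excitation, bounded signals, an active flux bounded away from zero, small anisotropy and a small filter bandwidth. We give a short, self-contained proof of it. A {\em maximum principle} for the norm of the flux error replaces the Lyapunov analysis of a five-dimensional system, and yields an explicit rate and an explicit bandwidth bound that does not involve the gain. As in the original proof, the bandwidth must be small relative to the constants in the assumptions. An example shows that this qualification cannot be dropped.
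\end{abstract}

\section{Introduction}

A sensorless drive recovers the position of the rotor from the stator currents and voltages. For the permanent magnet synchronous motor, one way to do so is to estimate the flux. Its derivative is known from the measurements, so the difficulty lies in the nonlinear relation between flux and current. For surface-mounted motors this relation led to the gradient observer of \cite{ORTtcst}, which was made globally convergent in \cite{MAL}; a recent algebraic observer is given in \cite{YIalg}.

For the {\em interior} permanent magnet synchronous motor (IPMSM), the inductance depends on the rotor angle, and it is convenient to estimate the active flux \cite{BOL}. Filtering produces a perturbed linear regression for this variable \cite{CHO,CHONAM}. From it, Ortega et al.\ \cite{ORT} obtained an observer that converges globally and exponentially under persistent excitation, when the anisotropy, the filter bandwidth $\alpha$ and the adaptation gain $\gamma$ are small. Yi, Ortega, Choi and Nam \cite[Proposition 1]{YI} removed the restriction on $\gamma$ by means of Kreisselmeier's regression extension (KRE) \cite{KRE}.\footnote{This work also appeared as \cite{YIifac,YIaut}. All comparisons here are with the arXiv text \cite{YI}; we have not examined the proofs in the other two versions.}

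The only proof of their theorem known to us is their own. It introduces an auxiliary system and a virtual invariant manifold, factors the perturbation through an explicit vector field, and realizes it in state space. The resulting five-dimensional system is split into a nominal and a perturbing part, and is analyzed with a weighted quadratic Lyapunov function. The regression, the factorization and the positivity of the extended regressor are quoted from other papers.

The proof below works with the flux error alone. Excitation damps this error in proportion to its present value. The perturbation has passed through a filter of gain at most $2\alpha$ and then through an average, so it is at most a constant times $\alpha$ times the largest past error. When the error is at a running maximum, these two values of the error coincide, and the damping wins if $\alpha$ is small. Both terms carry the factor $\gamma$, which therefore cancels. Arguing at a running maximum is the classical device of Razumikhin \cite{RAZ} and Halanay \cite{HAL} for delay equations. The error identity to which we apply it is the one that \cite{YI} expresses as an invariant manifold. We derive that identity, the regression and all the required bounds in full, and we keep the filter transients that are neglected in \cite{YI}.

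The statement of the theorem needs one clarification. The regressor depends on $\alpha$, while the proof in \cite{YI} treats its bound and its level of excitation as given numbers when choosing $\alpha$. We prove the theorem in the same sense, and cover every case covered by that proof (Remark~\ref{rem:compare}). If one asks only that the regressor be persistently exciting for each $\alpha$, with no control of the constants, the assertion is false (Proposition~\ref{prop:2}). Section~\ref{sec:ex} deals with this point and is not used in the proof.

\begin{center}
\fbox{\small
\begin{tabular}{ll}
\multicolumn{2}{c}{\bf Nomenclature}\\[2pt]
$\bv,\bi,\lambda,\bx\in\rea^2$ & Voltage, current, stator flux, active flux (stationary frame)\\
$\theta$ & Rotor angle; angular errors are distances on the circle\\
$R,\ \psi_m,\ L_d,\ L_q>0$ & Resistance, magnet flux, axis inductances\\
$L_0,\ L_s,\ \ell$ & $L_d-L_q$, \ $(L_d+L_q)/2$, \ $\psi_mL_0$\\
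$p,\ |\cdot|$ & The operator $d/dt$, the Euclidean norm
\end{tabular}}
\end{center}

\section{Motor Model and Observer Problem Formulation}

The electrical model of the IPMSM is
\begin{equation}\label{model}
\dot\lambda=\bv-R\bi,\qquad
\lambda=\left(L_sI_2+\frac{L_0}{2}\begin{bmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{bmatrix}\right)\bi+\psi_m\bc,
\end{equation}
where $\bc=\bc(\theta):=\col(\cos\theta,\sin\theta)$, and $\lambda$ and $\bi$ are locally absolutely continuous. The matrix in parentheses equals $L_qI_2+L_0\bc\bc^\top$. In terms of the active flux $\bx:=\lambda-L_q\bi$, the second equation therefore reads
\begin{equation}\label{active}
\bx=(\psi_m+L_0\bi^\top\bc)\,\bc .
\end{equation}

\noindent{\bf Observer Problem.} From $\bi$ and $\bv$, generate estimates $\hx$ and $\hat\theta$ such that, with $\tx:=\hx-\bx$,
\begin{equation}\label{goal}
|\tx(t)|\to0\quad\text{and}\quad|\hat\theta(t)-\theta(t)|\to0\qquad\text{exponentially},
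\end{equation}
whatever the initial estimation error.

\section{Assumptions and Preliminary Results}

For $\alpha>0$ consider the filters
\[
H_2:=\frac{\alpha}{p+\alpha},\qquad H_1:=\frac{\alpha p}{p+\alpha},\quad\text{realized as }H_1[w]=\alpha(w-H_2[w]).
\]
With arbitrary initial filter states, define the measurable signals
\begin{equation}\label{signals}
\begin{gathered}
\Omega_1:=H_2[\bv-R\bi-L_qp\bi],\qquad \Omega_2:=\Omega_1-L_0H_1[\bi],\qquad \Phi:=\Omega_1+\Omega_2,\\
y:=L_0H_2[\bi]^\top\Omega_1+\tfrac1\alpha|\Omega_1|^2+\tfrac1\alpha H_2[\Omega_2^\top\Omega_1].
\end{gathered}
\end{equation}
The assumptions are those of \cite{YI}, with names given to the (positive) constants.

\begin{assumption}[Excitation]\label{a1}
For all $t\ge0$, $\ \int_t^{t+T}\Phi\Phi^\top ds\ge\delta I_2$ and $|\Phi(t)|\le\mu$.
\end{assumption}

\begin{assumption}[Boundedness]\label{a2}
The signals $\bv$ and $\lambda$ are bounded, $|\bi|\le i_{\max}$ and $|\bx|\ge x_{\min}$.
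\end{assumption}

\begin{assumption}[Small anisotropy]\label{a3}
$|L_0\bi|<\psi_m$.
\end{assumption}

The following regression is due to \cite{CHONAM}. In \cite[Lemma 1]{ORT} it is deduced from a swapping lemma; we check it by differentiation.

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{a3} we have $\bc=\bx/|\bx|$ and, for any initial filter states,
\begin{equation}\label{reg}
y=\Phi^\top\bx-\ell H_1[\bi^\top\bc]+\epsilon_t,\qquad |\epsilon_t|\le c_0\ee^{-\alpha t},
\end{equation}
for some constant $c_0$.
\end{lemma}

\begin{proof}
The scalar factor in \eqref{active} is positive, so it equals $|\bx|$. The vector $\bg:=\bx-L_0\bi$ satisfies $\bc^\top\bg=\psi_m$, whence $\bx^\top\bg=\psi_m|\bx|=\psi_m^2+\ell\,\bi^\top\bc$.

Put $P:=\Omega_1^\top\Omega_2/\alpha$. Since $L_0H_2[\bi]+\Omega_1/\alpha=L_0\bi+\Omega_2/\alpha$, the definitions \eqref{signals} give
\[
\Phi^\top\bx-y=(\Omega_1^\top\bg+\Omega_2^\top\bx)-(P+H_2[P]).
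\]
They also give $\dot\Omega_1=\alpha(\dot\bx-\Omega_1)$ and $\dot\Omega_2=\alpha(\dot\bg-\Omega_2)$, so by the product rule
\begin{align*}
(p+\alpha)\big[\Omega_1^\top\bg+\Omega_2^\top\bx\big]&=\Omega_1^\top\dot\bg+\Omega_2^\top\dot\bx+\alpha p[\bx^\top\bg],\\
(p+\alpha)\big[P+H_2[P]\big]=\dot P+2\alpha P&=\Omega_1^\top\dot\bg+\Omega_2^\top\dot\bx .
\end{align*}
Subtracting, $(p+\alpha)[\Phi^\top\bx-y]=\ell\alpha p[\bi^\top\bc]$. Thus the signal $\epsilon_t$ defined by the equality in \eqref{reg} solves $(p+\alpha)[\epsilon_t]=0$.
\end{proof}

\section{Main Result}

The observer of \cite{YI}, with parameters $a,\gamma>0$ and $\epsilon\in(0,x_{\min})$, is
\begin{equation}\label{obs}
\begin{aligned}
\dot Q&=-a(Q-\Phi\Phi^\top),\quad Q(0)=0,\\
\dot Y&=-a(Y-\Phi e)+QE,\quad Y(0)=0,\qquad E=-\gamma Y,\\
\dot{\hat\lambda}&=\bv-R\bi+E,\qquad \hx=\hat\lambda-L_q\bi,\qquad \hat\theta=\operatorname{atan2}(\hx_2,\hx_1),\\
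e&=\Phi^\top\hx-\ell H_1[\bi^\top\sigma(\hx)]-y,
\end{aligned}
\end{equation}
where $\sigma(\hx):=\hx/|\hx|$ if $|\hx|\ge\epsilon$, and $\sigma(\hx):=0$ otherwise. As in \cite{ORT}, solutions are taken in the sense of Filippov \cite{FIL}: on the circle $|\hx|=\epsilon$, the value of $\sigma$ may be any convex combination of these two. They exist for all $t\ge0$, because $\Phi$, $y$ and $Q$ do not depend on the estimates, and the other equations are linear apart from the bounded term $\sigma$.

The constants in the assumptions enter through the two numbers
\[
q:=a\delta\ee^{-aT},\qquad
\nu:=|\ell|\,i_{\max}\max\Big\{\frac{2}{x_{\min}},\frac{1}{x_{\min}-\epsilon}\Big\}.
\]

\begin{proposition}\label{prop:1}
Fix the motor parameters, the constants in Assumptions~\ref{a1} and \ref{a2}, and $\epsilon$. Given any $a>0$, choose $\alpha_{\max}>0$ such that
\begin{equation}\label{cond}
2\alpha_{\max}\,\mu\nu<q .
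\end{equation}
Then, for every $\gamma>0$ and $\alpha\in(0,\alpha_{\max}]$, the observer \eqref{obs} achieves \eqref{goal} along every trajectory of \eqref{model} that satisfies Assumptions~\ref{a1}--\ref{a3} with these constants, for all $\hat\lambda(0)$ and all initial states of the filters $H_1,H_2$. Both errors are $O(\ee^{-\kappa t})$, where
\[
\kappa:=(1-k)\min\{\alpha,a,\gamma q\}
\]
and $k\in(0,1)$ is any number with $2\alpha\mu\nu<k^3q$.
\end{proposition}

\begin{proof}
{\em Step 1: the error equation.} Let $r:=\ell\,\bi^\top(\sigma(\hx)-\bc)$ and $K:=a/(p+a)$. Apply Lemma~\ref{lem:reg} with $H_1[\bi^\top\bc]$ started from the same state as $H_1[\bi^\top\sigma(\hx)]$. This gives $e=\Phi^\top\tx-H_1[r]-\epsilon_t$, where, as in the rest of the proof, filters start from zero. Since $\dot{\tx}=E$,
\[
(p+a)[Q\tx-Y]=a\Phi(\Phi^\top\tx-e),
\]
and $Q\tx-Y$ vanishes at $t=0$. Hence
\begin{equation}\label{err}
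\dot{\tx}=\gamma(-Q\tx+f),\qquad f:=K\big[\Phi\,(H_1[r]+\epsilon_t)\big].
\end{equation}

{\em Step 2: bounds on its two terms.} For $t\ge T$, Assumption~\ref{a1} gives the standard bound (cf.\ \cite{ARA})
\begin{equation}\label{Q}
Q(t)\ge\int_{t-T}^ta\ee^{-a(t-s)}\Phi\Phi^\top ds\ge qI_2 .
\end{equation}
If $\sigma(\hx)=\hx/|\hx|$, then $|\bx|\,|\sigma(\hx)-\bc|\le\big||\bx|-|\hx|\big|+|\hx-\bx|\le2|\tx|$. If $\sigma(\hx)=0$, then $|\sigma(\hx)-\bc|=1$ and $|\tx|\ge x_{\min}-\epsilon$. In both cases, and so for their convex combinations,
\begin{equation}\label{r}
|r|\le\nu|\tx| .
\end{equation}
Write $\|w\|_t:=\sup_{0\le s\le t}\ee^{\kappa s}|w(s)|$. In this norm the filter $b/(p+b)$, for $b\in\{\alpha,a\}$, has gain at most $\int_0^\infty b\ee^{-(b-\kappa)s}ds=b/(b-\kappa)\le1/k$. So $H_1=\alpha(1-H_2)$ has gain at most $2\alpha/k$, and
\begin{equation}\label{f}
\|f\|_t\le\frac{\mu}{k}\Big(\frac{2\alpha\nu}{k}\|\tx\|_t+c_0\Big).
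\end{equation}

{\em Step 3: the maximum principle.} Let $m(s):=\ee^{\kappa s}|\tx(s)|$. Given $\tau>0$, let $t$ be a point where $m$ attains its maximum $M$ over $[0,\tau]$. Suppose that $t>T$ and $M>0$. As $\tx$ is $C^1$, we have $\dot m(t)\ge0$. Moreover $\|\tx\|_t=M$ and $\gamma q-\kappa\ge k\gamma q$, so \eqref{err}, \eqref{Q} and \eqref{f} yield
\[
0\le\frac{\dot m(t)}{\gamma}\le-kqM+\frac{2\alpha\mu\nu}{k^2}M+\frac{\mu c_0}{k}.
\]
Solving for $M$, and allowing also for the cases $t\le T$ and $M=0$, we obtain
\begin{equation}\label{M}
M\le\max\Big\{\|\tx\|_T,\ \frac{k\mu c_0}{k^3q-2\alpha\mu\nu}\Big\}.
\end{equation}
The right-hand side does not depend on $\tau$, so $|\tx(t)|=O(\ee^{-\kappa t})$. Finally, $\theta$ and $\hat\theta$ are the polar angles of $\bx$ and $\bx+\tx$. Hence $|\hat\theta-\theta|\le\arcsin(|\tx|/x_{\min})$ once $|\tx|<x_{\min}$.
\end{proof}

\begin{remark}\label{rem:compare}
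The argument uses $q$ and $\nu$ only through \eqref{Q} and \eqref{r}, and it applies whenever that of \cite{YI} does. There one takes $\mu=\|\Phi\|_\infty$ and factors $r=\bw^\top\tx$, so \eqref{r} holds with $\nu=\|\bw\|_\infty$. The condition required there is $\alpha\rho<\beta$. Here $\beta\le\min\{q/4,1/(6q)\}$, and $\rho$ bounds a quadratic form in the closed-loop state that contains the cross term $(\mu^2/q)z\,\bw^\top\tx$, so that $\rho\ge\mu^2\nu/(2q)$. Since $q\le\mu^2$, that condition implies
\[
\alpha\mu^2\nu<\min\{q^2/2,\,1/3\}\le(q^2/2)^{3/4}(1/3)^{1/4}<\tfrac12q^{3/2}\le\tfrac12q\mu ,
\]
and hence $2\alpha\mu\nu<q$.
\end{remark}

\begin{remark}\label{rem:tail}
It is enough that $Q\ge qI_2$ and $|\Phi|\le\mu$ hold from some time $t_0$ on. The interval $[0,t_0]$ then contributes to $f$ a fixed vector times $\ee^{-at}$, so Step 3 applies with $t_0$ in place of $T$ and a larger $c_0$.
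\end{remark}

\section{Examples}\label{sec:ex}

With $\bu:=2\bx-L_0\bi$, the regressor satisfies
\begin{equation}\label{Phi}
\dot\Phi=\alpha(\dot\bu-\Phi),
\end{equation}
that is, $\Phi=H_1[\bu]$. Thus $\limsup_{t\to\infty}|\Phi|\le2\alpha\|\bu\|_\infty$, and along a fixed trajectory no single pair $(T,\delta)$ serves for all small $\alpha$. Condition \eqref{cond}, like the condition $\alpha\rho<\beta$ of \cite{YI}, must be checked with constants valid at the bandwidth in use. The first example does this for a whole interval of bandwidths. The second shows that some quantitative condition is necessary.

\subsection{Steady Rotation}

Let $\dot\theta=\omega\ne0$ be constant, and let the current be constant in the rotor frame and satisfy Assumption~\ref{a3}. Then $\bu$ rotates at speed $\omega$ with constant modulus. By \eqref{Phi}, $\Phi$ approaches a rotating vector of modulus $\bar\mu:=\alpha|\bu|/\sqrt{1+\alpha^2/\omega^2}$. So $\Phi\Phi^\top$ approaches $\frac12\bar\mu^2(I_2+S)$, where $S$ is a reflection whose entries are sinusoids of frequency $2\omega$. The filter $K$ shifts the phase of $S$ and multiplies it by $\eta:=a/\sqrt{a^2+4\omega^2}$. The least eigenvalue of $Q$ therefore tends to $\frac12\bar\mu^2(1-\eta)$. By Remark~\ref{rem:tail}, \eqref{goal} holds for every $\gamma>0$ if
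\[
4\nu\sqrt{1+\alpha^2/\omega^2}<(1-\eta)|\bu| .
\]
For instance, let $\bi^\top\bc=0$, $|L_0\bi|\le\psi_m/10$, $\epsilon=\psi_m/2$ and $a\le|\omega|/5$. With $x_{\min}=\psi_m$ and $i_{\max}=|\bi|$ we get $\nu\le\psi_m/5$, $|\bu|\ge2\psi_m$ and $\eta\le1/10$. The inequality then holds for all $\alpha\in(0,2|\omega|]$.

\subsection{Two Indistinguishable Trajectories}

Salient motors are known to lose observability along certain motions \cite{KOT}. This can happen even when $\Phi$ is persistently exciting.

\begin{proposition}\label{prop:2}
If $L_0\ne0$, the model \eqref{model} has two smooth periodic trajectories with the same $\bi$ and $\bv$ whose active fluxes differ by a nonzero constant. Both satisfy Assumptions~\ref{a2} and \ref{a3}. For every $\alpha>0$ and all initial filter states, both satisfy Assumption~\ref{a1} with some constants $T,\delta,\mu$.
\end{proposition}

\begin{proof}
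Let $\bn_1,\bn_2$ be the standard basis of $\rea^2$, let $\bs(t):=\col(\cos t,\sin t)$, and let $h>0$ be small. For $j=1,2$ put $\bx^{(j)}:=\psi_m\bn_j+h\bs$, with polar angle $\theta_j$. Define $\bi$ by the two linear equations
\[
L_0\,\bc(\theta_j)^\top\bi=|\bx^{(j)}|-\psi_m,\qquad j=1,2 .
\]
Uniformly in $t$, we have $\bc(\theta_j)=\bn_j+O(h)$, and the right-hand side is $h\bn_j^\top\bs+O(h^2)$. So $\bi$ is well defined, smooth and $2\pi$-periodic, with $L_0\bi=h\bs+O(h^2)$. Both pairs $(\bx^{(j)},\theta_j)$ satisfy \eqref{active}. The fluxes $\lambda^{(j)}:=\bx^{(j)}+L_q\bi$ differ by a constant, so they solve \eqref{model} with the same voltage $\bv:=R\bi+\dot\lambda^{(1)}$. Assumptions~\ref{a2} and \ref{a3} hold for small $h$.

Since $\bu=2\psi_m\bn_j+h\bs+O(h^2)$, we may fix $h$ so that $\bn^\top\bu$ is nonconstant for every unit vector $\bn$. For any $\alpha>0$, the signal $\Phi$ is bounded and approaches the periodic solution $\Phi_*$ of \eqref{Phi}. If $\bn^\top\Phi_*$ vanished identically, so would $\bn^\top\dot\bu$. Hence $\int_0^{2\pi}\Phi_*\Phi_*^\top ds$ is positive definite. The excitation inequality thus holds, for some $\delta>0$, on all windows of length $2\pi$ after some time $t_1$. It then holds for all $t\ge0$ with $T=t_1+2\pi$.
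\end{proof}

Any observer receives the same data on these two trajectories, so it cannot converge on both. For at least one of them, therefore, there is no interval $(0,\alpha_{\max}]$ of bandwidths on which \eqref{obs} converges globally.

\section{Conclusion}

Under Assumptions~\ref{a1}--\ref{a3}, the convergence of the observer of \cite{YI} follows from comparing two terms at a running maximum of the weighted flux error: a damping of size $\gamma q$ and a perturbation of size $2\gamma\alpha\mu\nu$. The resulting sufficient condition $2\alpha\mu\nu<q$ shows why the adaptation gain is free. It places no restriction on the bandwidth when $L_d=L_q$, since then $\nu=0$.

\begin{thebibliography}{99}

\bibitem{ARA}
S. Aranovskiy, R. Ushirobira, M. Korotina and A. Vedyakov, On preserving-excitation properties of Kreisselmeier's regressor extension scheme, {\em IEEE Trans. Autom. Control}, vol. 68, 2023.

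\bibitem{BOL}
I. Boldea, M.C. Paicu and G.-D. Andreescu, Active flux concept for motion-sensorless unified AC drives, {\em IEEE Trans. Power Electron.}, vol. 23, pp. 2612--2618, 2008.

\bibitem{CHO}
J. Choi, K. Nam, A.A. Bobtsov and R. Ortega, Sensorless control of IPMSM based on regression model, {\em IEEE Trans. Power Electron.}, vol. 34, pp. 9191--9201, 2019.

\bibitem{CHONAM}
J. Choi and K. Nam, Model-based sensorless control for IPMSM providing seamless transition to signal injection method, Tech. Report, 2019 (as cited in \cite{YI}).

\bibitem{FIL}
A.F. Filippov, {\em Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.

\bibitem{HAL}
A. Halanay, {\em Differential Equations: Stability, Oscillations, Time Lags}, Academic Press, 1966.

\bibitem{KOT}
M. Koteich, A. Maloum, G. Duc and G. Sandou, Permanent magnet synchronous drives observability analysis for motion-sensorless control, arXiv:1601.06130, 2016.

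\bibitem{KRE}
G. Kreisselmeier, Adaptive observers with exponential rate of convergence, {\em IEEE Trans. Autom. Control}, vol. 22, pp. 2--8, 1977.

\bibitem{MAL}
J. Malaiz\'e, L. Praly and N. Henwood, Globally convergent nonlinear observer for the sensorless control of surface-mount permanent magnet synchronous machines, {\em IEEE Conf. Decis. Control}, pp. 5900--5905, 2012.

\bibitem{ORTtcst}
R. Ortega, L. Praly, A. Astolfi, J. Lee and K. Nam, Estimation of rotor position and speed of permanent magnet synchronous motors with guaranteed stability, {\em IEEE Trans. Control Syst. Technol.}, vol. 19, pp. 601--614, 2011.

\bibitem{ORT}
R. Ortega, B. Yi, S. Vukosavic, K. Nam and J. Choi, A globally exponentially stable position observer for interior permanent magnet synchronous motors, {\em Automatica}, vol. 125, Art. no. 109424, 2021.

\bibitem{RAZ}
B.S. Razumikhin, On the stability of systems with a delay, {\em Prikl. Mat. Mekh.}, vol. 20, pp. 500--512, 1956.

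\bibitem{YI}
B. Yi, R. Ortega, J. Choi and K. Nam, A high performance globally exponentially stable sensorless observer for the IPMSM: Theoretical and experimental results, arXiv:2210.00190, 2022.

\bibitem{YIifac}
B. Yi, R. Ortega, J. Choi and K. Nam, A novel globally exponentially stable observer for sensorless control of the IPMSM via Kreisselmeier's extension, {\em IFAC-PapersOnLine}, vol. 56, no. 2, pp. 366--371, 2023.

\bibitem{YIaut}
B. Yi, R. Ortega, J. Choi and K. Nam, A high performance globally exponentially convergent sensorless observer for the IPMSM: Theoretical and experimental results, {\em Automatica}, vol. 174, Art. no. 112138, 2025.

\bibitem{YIalg}
B. Yi, R. Ortega, O. Zarina, A. Bobtsov and A. Pyrkin, Two new algebraic observers for non-uniformly observable state-affine systems, arXiv:2612.43248.

\end{thebibliography}
\end{document}
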